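\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cor}{C^{\mathrm{oracle}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\title{Off-Policy Prediction with Continuous Actions:\\ Optimal Accuracy at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal off-policy prediction needs a sample that grows exponentially with the horizon, and it does not apply to a deterministic policy with continuous actions. We treat these two problems together. The logged actions are the target policy's actions plus independent exploration noise. Each individual's return is an unknown analytic function of the noise, with bounded sensitivity to each decision. No Markov property or model for the population is assumed. We determine how close an interval with finite-sample coverage can come to the oracle interval. The answer is given by an explicit entropy of the sensitivities, and our upper and lower bounds agree up to constants that do not depend on the sample size or the horizon. When all $K$ decisions matter equally, a small fixed accuracy $\sigma$ takes $K^{\Theta(1/\sigma)}$ trajectories, which is polynomial in the horizon. When old decisions fade, we obtain sharp horizon-free rates. We also show that the exponential cost returns if the exploration noise may react to the state, even for linear responses.
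\end{abstract}

\section{Introduction}

Many sequential decisions are quantities, such as an infusion rate, a price or the torque on a motor. Before adopting a rule for such decisions, one would like to know what it will do to a given individual. Often the only evidence is a log collected under a different rule. \citet{zhang2023} posed this as a prediction problem. Their method, COPP, selects logged trajectories that imitate the target policy and applies conformal prediction to them. The output is a prediction interval (PI) for the target's return, given the initial state. They left two questions open. The first is whether one can avoid the curse of horizon, by which the selected sample shrinks exponentially in the number $K$ of decisions. The second is how to handle continuous actions.

The two questions meet in a standard way of logging continuous actions, which is to add exploration noise to a deterministic rule. No logged trajectory then follows the rule at even one stage, and only an exponentially small fraction stays close to it. We find the optimal accuracy of PIs in this setting when individual responses are analytic.

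\subsection{Related Work}

\textbf{Off-policy evaluation}. Without structure, even the mean return is exponentially hard to estimate \citep{jiang2016}. The usual remedies rely on the Markov property \citep{liu2018} or on mixing \citep{hu2023}. \citet{kallus2018} and \citet{kallus2020} estimate the mean return of a deterministic policy with continuous actions by kernel smoothing.

\textbf{Conformal prediction}. Off-policy PIs have mostly been built from weighted conformal prediction \citep{tibshirani2019}; see \citet{taufiq2022}, \citet{zhang2023} and \citet{foffano2023}. For infinite-horizon Markov models, \citet{gan2025} give an asymptotic coverage bound that involves the errors of a fitted return distribution and a fitted density ratio. The closest works on continuous actions are \citet{schroder2025} and \citet{verhaeghe2024}. Both treat a single decision and replace the target dose by a nonnegative kernel. None of these papers determines the optimal dependence on the horizon.

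\textbf{Extrapolation and tomography}. Our construction uses several existing ideas. Extrapolation in the noise level goes back to \citet{cook1994}. Truncated products of importance weights appear in \citet{tang2020} and \citet{cortez2023}, and truncated tensor products of quadrature rules in \citet{smolyak1963}. Holomorphy is a known route to dimension-free approximation \citep{cohen2015}. Mapping a disc into a thin neighborhood of $[0,1]$ before truncating a series is a device of \citet{barvinok2016}. Entire minorants of a step function are classical \citep{vaaler1985}. Linear responses form a random coefficient model, whose link with tomography is developed in fixed dimension by \citet{beran1996} and \citet{hoderlein2010}.

\subsection{Contribution}

Let $\lambda_k$ bound the sensitivity of an individual's return to the $k$th decision, in units for which $\sum_k\lambda_k=1$. Sort these \emph{influences} as $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$ and put $\Lambda_k=\sum_{j\ge k}\lambda_{(j)}$. Define the \emph{influence entropy} at resolution $\sigma$ by
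\begin{equation}\label{eq:entropy}
\I(\sigma)=\sum_{k:\,\Lambda_k\ge\sigma}g\big(\lambda_{(k)}/\sigma\big),\qquad g(a)=(1+a)\log(1+a)-a\log a .
\end{equation}
We prove that the best accuracy of a valid PI computed from $n$ trajectories is of order
\begin{equation}\label{eq:rate}
\sigma_n=\inf\{\sigma\in(0,1]:\ \I(\sigma)\le\log(n\sigma)\},
\end{equation}
with $\sigma_n=1$ if the set is empty. The constants are uniform in $n$, in $K$ and over all profiles $\lambda$ whose largest entry is bounded away from one. Table~\ref{tab:rates} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Influence of decision $k$ & Range & Optimal accuracy, up to constants\\
\midrule
$\lambda_k=1/K$ & $K\le n\le e^K$ & $\log(eK/\log n)/\log n$\\
$\lambda_k=1/K$ & $n\ge e^K$ & $K^{-1}n^{-1/(K+1)}$\\
$\lambda_k\propto\gamma^{K-k}$, $0<\gamma<1$ & $K\ge\log n$ & $\exp\{-\sqrt{2\log(1/\gamma)\log n}\}$\\
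$\lambda_k\propto(K-k+1)^{-b}$, $b>1$ & $K\ge\log n$ & $(\log n)^{-b}$\\
\bottomrule
\end{tabular}
\caption{The rate $\sigma_n$ for three influence profiles.}\label{tab:rates}
\end{table}

On the methodological side, we replace subsampling by signed weights that extrapolate the exploration noise to zero. The main step is to choose the one-stage extrapolation so that its norm on bounded holomorphic functions is exactly one. Its error then does not compound over stages.

On the theoretical side, we prove finite-sample coverage, the accuracy bound $\sigma_n$, and a matching lower bound for every valid procedure. The lower bound holds even at a model in which the actions have no effect. We also show that neither analyticity nor independence of the noise can simply be dropped.

\section{Preliminaries: Calibration without Exchangeability}

Conformalized quantile regression \citep{romano2019} starts from a fitted quantile function and shifts it by an amount chosen on calibration data. Under distribution shift, this choice uses the likelihood ratio between the test and calibration laws. In our problem the two laws are mutually singular, so we need another way to choose the shift.

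Let $F(t)$ be the coverage obtained with shift $t$, so that $F$ is a distribution function and $F(\infty)=1$. It is enough to have a statistic whose mean is at most $F(t)$. The statistic may be negative and need not be monotone in $t$. The next lemma combines the scanning rule of \citet{bates2021} with a betting test \citep{waudby2024}.

\begin{lemma}\label{lem:bet}
Let $\mathcal G\subset\mathbb R$ be finite, and let $\tau,\sigma>0$ with $\tau+\sigma<1$. Let $\psi_1,\dots,\psi_n$ be i.i.d.\ random functions on $\mathcal G$ with $\E\psi_i(t)\le F(t)$ and $|\psi_i(t)|+1\le n\sigma/2$. Define
\begin{equation}\label{eq:scan}
\Pi(t)=\prod_{i=1}^n\Big(1+\frac{\psi_i(t)-\tau-\sigma}{n\sigma}\Big),\qquad
\widehat t=\min\{t\in\mathcal G:\ \Pi(v)\ge1\text{ for all }v\in\mathcal G,\ v\ge t\},
\end{equation}
with $\min\emptyset=\infty$. Then $\Prob\{F(\widehat t)\le\tau+\sigma-x\}\le e^{-x/\sigma}$ for all $x\ge0$, and $\E F(\widehat t)\ge\tau$.
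\end{lemma}

\section{Off-Policy Prediction with Continuous Actions}

\subsection{Problem Formulation}

The data are $n$ i.i.d.\ trajectories $(X_1,T_1,\dots,X_K,T_K,Y)$. The states $X_k$ lie in arbitrary spaces, and the actions $T_k$ and the return $Y$ are real. Write $X=X_1$ and $H_k=(X_1,T_1,\dots,X_k)$. The target policy $\pi_e$ is deterministic and may depend on the whole history. We describe a logged action by its deviation
\[
U_k=T_k-\pi_{e,k}(H_k)\in[-1,1].
\]
A \emph{unit} consists of $X$, the potential states $X_{k+1}(u_1,\dots,u_k)$ and the potential returns $Y(u)$ for all deviation sequences $u\in[-1,1]^K$. These are jointly measurable, and we observe their values at $u=U$. A \emph{model} is a distribution of units. The return under the target policy is $Y^{\pi_e}=Y(0)$.

Fix $\kappa\in(0,1/2]$ and $\rho\in(0,1]$. Let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<\rho\}$.

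\begin{assumption}[Independent exploration]\label{as:noise}
Given the unit, $U_1,\dots,U_K$ are independent. They have known densities $\nu_k$ on $[-1,1]$, which may depend on $X$ only and satisfy $\kappa\le\nu_k\le1/\kappa$.
\end{assumption}

\begin{assumption}[Analytic responses]\label{as:response}
Almost surely, $Y(\cdot)$ extends holomorphically to $\Omega^K$ with $|\partial Y/\partial z_k|\le\lambda_k$ there. The numbers $\lambda_k>0$ are known, $\sum_k\lambda_k=1$, and $\max_k\lambda_k\le1-\kappa$.
\end{assumption}

The condition $\sum_k\lambda_k=1$ fixes the unit of $Y$. Responses may differ arbitrarily between individuals, and the law of $(X,Y(0))$ is unrestricted.

For an example, let a possibly hidden state follow $Z_{k+1}=F_k(Z_k,u_k)$, with $Y=Z_{K+1}$. Suppose that the $F_k$ are holomorphic maps between complex domains. They may be specific to the individual and dependent across stages. If $|\partial_zF_k|\le\gamma<1$ and $\partial_uF_k$ is uniformly bounded, the chain rule gives the geometric profile of Table~\ref{tab:rates}. If $|\partial_zF_k|\le1+C/K$ and $|\partial_uF_k|\le C/K$, as when a fixed period is divided into $K$ steps, it gives the equal profile.

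\begin{definition}
A possibly randomized prediction set $\widehat C$ is \emph{valid} if $\Prob\{Y^{\pi_e}\in\widehat C(X)\}\ge1-\alpha$ for a new unit, in every model that satisfies Assumption~\ref{as:response}.
\end{definition}

Let $q_L(x)$ and $q_U(x)$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $Y^{\pi_e}$ given $X=x$, and let $\Cor=[q_L,q_U]$. Like \citet[Theorem 3]{zhang2023}, we measure efficiency by the Lebesgue measure of a symmetric difference:
\[
\err(\widehat C)=\Big[\E\min\big\{1,\,|\widehat C(X)\triangle\Cor(X)|\big\}^2\Big]^{1/2}.
\]
The following condition is used for efficiency only.

\begin{definition}
For $L\ge1$, a model is \emph{$L$-regular} if, given $X$, every $Y(u)$ has a density bounded by $L$, and the density of $Y(0)$ is at least $1/L$ within distance $1/L$ of $q_L(X)$ and of $q_U(X)$.
\end{definition}

\subsection{Extrapolation to the Target Policy}

\textbf{Subsampling and kernel weights}. Subsampling, importance sampling and smoothing with a nonnegative kernel all reweight the log by some $W\ge0$. Such weights cannot avoid the curse of horizon. The response below satisfies Assumption~\ref{as:response} with $\lambda_k=1/K$ and vanishes at zero.

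\begin{proposition}\label{prop:positive}
Let $y(u)=\sum_ku_k^2/(4K)$. Under Assumption~\ref{as:noise}, $\Prob\{y(U)\le\kappa^2/100\}\le e^{-cK}$ for some $c=c(\kappa)>0$. If $W\ge0$, $\E W=1$ and $\E[Wy(U)]\le\kappa^2/200$, then $\E W^2\ge e^{cK}/4$.
\end{proposition}

The first claim also shows why we assume more than differentiability. Add to every response a smooth function of $y(u)$ that is nonzero at zero and vanishes beyond $\kappa^2/100$. This moves $Y^{\pi_e}$ by a constant, but it changes the data with probability at most $ne^{-cK}$.

\textbf{Our proposal}. We join the behavior policy to the target by a family of signed policies indexed by a complex number $s$. The behavior policy sits at $s=0$ and the target at $s=1$. We then truncate the Taylor series in $s$.

Let $\Omega'=\{z:\operatorname{dist}(z,[-1,1])\le\rho/2\}$. Let $\beta<1$ be the largest modulus on $\Omega'$ of a Riemann map from $\Omega$ to the unit disc that fixes zero. Put $\eta=(1-\beta)^2/4$ and $r=\eta\rho/80$. Choose $s_0\in(1,2]$ and a holomorphic function $\theta(s)=\sum_{i\ge1}\theta_is^i$ on $|s|<s_0$, with real coefficients, such that
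\[
\theta(1)=1,\qquad\operatorname{dist}(\theta(s),[0,1])\le\eta/2 .
\]
For instance, let $G$ be the Riemann map from the unit disc onto the $\eta/2$-neighborhood of $[0,1]$ with $G(0)=0$ and $G'(0)>0$, and take $\theta(s)=G(sG^{-1}(1))$.

Let $p_m(\cos\vartheta)=\sin((m+1)\vartheta)/\sin\vartheta$ be the Chebyshev polynomials of the second kind, and put
\[
b_m(u)=\frac{2}{\pi r}\sqrt{1-u^2/r^2}\;p_m(u/r)\,p_m(0)\,\ind(|u|\le r).
\]
The one-stage weights $\Delta_{k,m}$ are the coefficients of the power series
\begin{equation}\label{eq:generating}
\sum_{m\ge0}\Delta_{k,m}(u)s^m=1-\theta(s)+\frac{\theta(s)}{\nu_k(u)}\sum_{m\ge0}b_m(u)s^m .
\end{equation}
For a set $B$ of stages and an integer degree $M\ge1$, define
\[
W_{B,M}=\sum_{m\in\mathbb N_0^B:\ \sum_km_k\le M}\ \prod_{k\in B}\Delta_{k,m_k}(U_k).
\]
This weight is computed by multiplying truncated power series, in $O(|B|M^2)$ operations. Its bias bound does not depend on the number of stages.

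\begin{lemma}\label{lem:block}
Under Assumption~\ref{as:noise} and given $X$, every bounded holomorphic $f$ on $\Omega^B$ satisfies
\[
\big|\E[W_{B,M}f(U_B)]-f(0)\big|\le\frac{s_0^{-M}}{s_0-1}\sup|f| .
\]
Moreover, $\sup|W_{B,M}|$ and $\E W_{B,M}^2$ are at most $\exp\{|B|\,g(C_0M/|B|)\}$, where $C_0\ge1$ depends only on $(\rho,\kappa)$.
\end{lemma}

The indicator of coverage is not analytic. We replace it by the entire function
\[
\Phi(z)=\frac3{2\pi}\int_{-\infty}^z\sinc^4(w)\,dw-A_0\{\sinc^2(z)+\sinc^2(z-1)\},\qquad\sinc(z)=\frac{\sin z}{z},
\]
where $A_0$ is a large absolute constant. On the real line $\Phi$ lies below the unit step. We separate its scales by setting $\phi_0=\Phi$ and $\phi_j(z)=\Phi(2^jz)-\Phi(2^{j-1}z)$ for $j\ge1$.

Algorithm~\ref{alg} puts these pieces together. The integer $D$ and the number $c_1\in(0,\kappa]$ depend only on $(\rho,\kappa)$ and are fixed in Appendix~\ref{app:main}. The initial quantile estimates may be trained on separate data, on which we condition.

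\begin{algorithm}[h]
\caption{Off-policy prediction by extrapolation}\label{alg}
\textbf{Input:} $n$ trajectories, the densities $\nu_k$, the profile $\lambda$, the level $\alpha$, and any functions $\widehat q_L,\widehat q_U$.
\begin{enumerate}
\item Let $\sigma=2^{-J}$, with $J\ge1$ the largest integer such that $\I(c_1\sigma)\le\log(n\sigma)$. If there is none, or if $\sigma\ge\alpha/2$, output $\mathbb R$.
\item Relabel the stages so that $\lambda_1\ge\dots\ge\lambda_K$, and put $a_k=\lambda_k/\sigma$. Ignore the stages $k\ge3$ with $\Lambda_k<\sigma$.
\item For $i\ge1$, form the blocks
\begin{align*}
B_i^+&=\{k\ge3:\ 2^{i-1}\le a_k<2^i\}&&\text{with degree }M_B=D2^i|B_i^+|,\\
B_i^-&=\{k\ge3:\ a_k<1,\ 2^{i-1}\le\Lambda_k/\sigma<2^i\}&&\text{with degree }M_B=D2^i .
\end{align*}
\item For each trajectory, let $W$ be the product of $W_{B,M_B}$ over the nonempty blocks. For $0\le j\le J$, let $W_j=W_{\{1\},M_{1j}}W_{\{2\},M_{2j}}$, where $M_{kj}=D\lceil2^j\lambda_k+J\rceil$.
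\item For each trajectory, compute the score $S=Y-\widehat q_U(X)$ and
\[
\psi(t)=W\sum_{j=0}^JW_j\,\phi_j(t-\sigma-S)-\sigma,\qquad t\in\mathcal G=\sigma\mathbb Z\cap[-1/\sigma,1/\sigma].
\]
\item Compute $\widehat t_U$ from \eqref{eq:scan} with $\tau=1-\alpha/2$. Repeat with $S=\widehat q_L(X)-Y$ to obtain $\widehat t_L$.
\end{enumerate}
\textbf{Output:} the PI $\widehat C(x)=[\widehat q_L(x)-\widehat t_L,\ \widehat q_U(x)+\widehat t_U]$.
\end{algorithm}

\textbf{Statistical properties}. Coverage requires neither regularity nor accurate initial estimates.

\begin{theorem}[Finite-sample coverage]\label{thm:coverage}
Under Assumption~\ref{as:noise}, Algorithm~\ref{alg} is valid for every $n$ and $K$. Moreover, unless it outputs $\mathbb R$ in Step 1, its coverage given the data is at least $1-\alpha-2\sigma\log(2/\delta)$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.
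\end{theorem}

For efficiency, the initial estimates need to be accurate only up to additive constants.

\begin{theorem}[Efficiency]\label{thm:upper}
Suppose that Assumptions~\ref{as:noise} and \ref{as:response} hold and that the model is $L$-regular. Suppose that each of $\widehat q_L-q_L$ and $\widehat q_U-q_U$ is within $L^2(P_X)$-distance $\varepsilon$ of a constant in $[-L,L]$. Then Algorithm~\ref{alg} satisfies
\[
\err(\widehat C)\le C(\sigma_n+\varepsilon),
\]
where $C$ depends only on $(\rho,\kappa,L,\alpha)$.
\end{theorem}

In particular, if there are no baseline covariates and $|q_L|,|q_U|\le L$, then $\widehat q_L=\widehat q_U=0$ gives $\varepsilon=0$.

The next theorem shows that the term $\sigma_n$ is necessary at each model in a simple class. Call a model \emph{additive} if it has the following two properties. First, $Y(u)=Y(0)+\mu(X,u)$, where $\mu$ is nonrandom and holomorphic in $u\in\Omega^K$ with $|\partial\mu/\partial u_k|\le\lambda_k/2$. Second, the potential states are independent of $Y(0)$ given $X$. The case $\mu=0$ is allowed.

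\begin{theorem}[Optimality]\label{thm:lower}
Under Assumption~\ref{as:noise}, every valid $\widehat C$ satisfies
\[
\err(\widehat C)\ge c\,\sigma_n
\]
at every $L$-regular additive model, where $c>0$ depends only on $(\kappa,L,\alpha)$.
\end{theorem}

This applies even to a procedure designed for the model in question. The proof constructs a population whose response curves cross and bunch at $u=0$, just outside the oracle interval. At typical logged values of $u$ the bunching is almost undetectable.

Formula \eqref{eq:rate} can be read as follows. At resolution $\sigma$, the relevant functions of $u$ behave like polynomials whose average degree in $u_k$ is $\lambda_k/\sigma$. The number $g(a)$ is the largest entropy of a nonnegative integer with mean $a$, so $e^{\I(\sigma)}$ counts the relevant monomials. This count must not exceed $n\sigma$, the order of the number of logged returns within $\sigma$ of an endpoint.

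\begin{corollary}\label{cor:rates}
For $n,K\ge2$, the rates in Table~\ref{tab:rates} hold, with constants that depend only on $\gamma$ or $b$. For the equal profile and $1/K\le\sigma\le1/2$, the smallest $n$ with $\I(\sigma)\le\log(n\sigma)$ is $(eK\sigma)^{\Theta(1/\sigma)}$.
\end{corollary}

Prediction is much harder than estimation of the mean. If $|Y(0)|\le1$ and $K$ is fixed, Lemma~\ref{lem:block} with one block and $M\asymp\log n$ estimates $\E Y^{\pi_e}$ with error $O(n^{-1/2}\log^{K/2}n)$. For the equal profile, a valid PI cannot improve on $n^{-1/(K+1)}$.

\section{History-Dependent Behavior Policies}\label{sec:feedback}

We now replace Assumption~\ref{as:noise} by general sequential randomization. Given the unit and the earlier actions, $U_k$ has a known density $\nu_k(\cdot\mid H_k)\ge\kappa$ on $[-1,1]$.

\textbf{Fading influence}. If later decisions matter more, we can first reweight the recent stages so that their noise is independent and uniform. Let $N(\sigma)=|\{k:\Lambda_k\ge\sigma\}|$.

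\begin{theorem}\label{thm:fading}
Suppose that $\lambda_1\le\dots\le\lambda_K$ in time order. A modification of Algorithm~\ref{alg} satisfies the conclusions of Theorems~\ref{thm:coverage} and \ref{thm:upper}, with $\I(\sigma)$ replaced throughout by $\I(\sigma)+N(\sigma)\log(1/\kappa)$. The rates in the second and third rows of Table~\ref{tab:rates} are unchanged.
\end{theorem}

\textbf{Equal influence}. For the equal profile the added term is of order $K$, so the required sample is exponential again. This cannot be avoided, because feedback can cancel the effect of the exploration noise before it reaches the return.

\begin{theorem}\label{thm:feedback}
Let $\lambda_k=1/K$, $X_k\in\{-1,1\}$, $\pi_e=0$ and $\nu_k(u\mid H_k)=(1+X_ku/2)/2$. There is an $L$-regular model at which every valid $\widehat C$ satisfies
\[
\err(\widehat C)\ge c_\alpha-2ne^{-cK}.
\]
Here $L$ and $c_\alpha>0$ depend only on $\alpha$, and $c>0$ is absolute. The bound holds even if validity is required only for responses that are affine in $u$.
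\end{theorem}

\section{Conclusion and Discussion}

Under independent exploration and analytic responses, the cost of off-policy prediction is set by the entropy of the influence profile. It can be polynomial in the horizon, or free of it, without a Markov assumption. Theorem~\ref{thm:feedback} adds a lesson for design: two logging policies with the same overlap can need polynomial and exponential samples, depending on whether their noise reacts to the state.

The results have limits. Validity requires known $\rho$ and $\lambda$. The constants in our construction are large, and we have not tuned or tested the algorithm for practical use. The dependence of the oracle interval on $X$ is left to the initial estimates. For history-dependent behavior policies we have matching bounds only for some profiles, and a general formula remains open.

\appendix

\section{PROOFS OF THE MAIN RESULTS}\label{app:main}

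The constants $C,c>0$ may change from line to line. They depend only on $(\rho,\kappa)$, and also on $(L,\alpha)$ when regularity is assumed. The stages are labeled so that $\lambda_1\ge\dots\ge\lambda_K$. Note that $\Omega$ is convex and that $|z|<2$ on $\Omega$.

\subsection{Elementary Facts}

We have $g(a)=\log(1+a)+a\log(1+1/a)$ and $g'(a)=\log(1+1/a)$. Hence $g$ is increasing and concave, $g(a)/a$ is decreasing, and $\I$ is nonincreasing. The inequalities $x/(1+x)\le\log(1+x)\le x$ give
\begin{gather}
\log(ea)\le g(a)\le\log\{e(1+a)\}\quad(a>0),\qquad a\log(e/a)\le g(a)\le a\log(2e/a)\quad(a\le1),\label{eq:g1}\\
g(2a)-g(a)\ge ag'(2a)\ge\min(a,1)/3.\label{eq:g2}
\end{gather}
We also have
\begin{equation}\label{eq:g3}
\inf_{0<a\le1}g(xa)/g(a)\to\infty\quad\text{as }x\to\infty .
\end{equation}
Indeed, the ratio is at least $x/\{1+\log(2x)\}$ for $a\le1/x$, by \eqref{eq:g1}. It is at least $g(1)/g(x^{-1/2})$ for $1/x\le a\le x^{-1/2}$, and at least $g(x^{1/2})/g(1)$ otherwise.

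Let $\ell(x)=(1+x^2)^{-1}$. For a large $A_0$ there is an absolute $C_1\ge1$ such that, for real $x$ and complex $z$,
\begin{equation}\label{eq:Phi}
\ell(x)\le\ind(x\ge0)-\Phi(x)\le C_1\ell(x),\qquad|\Phi(x+z)-\Phi(x)|\le C_1\ell(x)e^{5|z|}.
\end{equation}
For the first claim, the integral term of $\Phi$ differs from the unit step by $O(\ell(x))$. Also $\sinc^2(x)+\sinc^2(x-1)\asymp\ell(x)$, because $\sin^2x+\sin^2(x-1)$ is bounded away from zero. For the second claim, integrate $|\Phi'(w)|\le Ce^{4|\operatorname{Im}w|}(1+|w|)^{-2}$ along the segment from $x$ to $x+z$, on which $1+|w|\ge(1+|x|)/(1+|z|)$. It follows from \eqref{eq:Phi} that
\begin{equation}\label{eq:phi}
|\phi_j(x+z)|\le6C_1e^{5\cdot2^j|z|}\quad(j\ge0),\qquad|\phi_j(x)|\le C\ell(2^jx)\quad(j\ge1).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bet}}]
Let $t_x$ be the largest grid point with $F(t_x)\le\tau+\sigma-x$. If there is none, the event in question is empty. Otherwise it implies $\widehat t\le t_x$, and hence $\Pi(t_x)\ge1$. The factors of $\Pi(t_x)$ are positive and independent, with means at most $1-x/(n\sigma)$. Markov's inequality gives the tail bound. Integrating it gives $\E\{\tau+\sigma-F(\widehat t)\}_+\le\sigma$.
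\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:positive}}]
A density bounded by $1/\kappa$ has second moment at least $\kappa^2/12$. So $\E[y(U)\mid X]\ge\kappa^2/48$, and Hoeffding's inequality gives the first claim. By Markov's inequality, $\E[W\ind\{y(U)\le\kappa^2/100\}]\ge1/2$. The Cauchy--Schwarz inequality then gives the second claim.
\end{proof}

\subsection{The Extrapolation Weights}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
\emph{Step 1: one stage.} We omit the index $k$. The $p_m$ are orthonormal for the density $(2/\pi)\sqrt{1-x^2}$, and $\sqrt{1-x^2}\,|p_m(x)|\le1$. Therefore
\begin{equation}\label{eq:b}
|b_m|\le\frac1r,\qquad\int|b_m|\le1,\qquad\int\Big(\sum_mx_mb_m\Big)^2\le\frac1r\sum_mx_m^2 .
\end{equation}
Moreover $\int b_m(u)u^j\,du=0$ for $j<m$, and $\sum_{m\le j}\int b_m(u)u^j\,du=\ind(j=0)$.

Let $f$ be holomorphic on $\Omega$, and put $\osc(f)=\max_{\Omega'}|f-f(0)|$. For $j\ge1$, its $j$th Taylor coefficient at zero is at most $\osc(f)(2/\rho)^j$ in modulus. With $x=2r/\rho=\eta/40$, we obtain $|\int b_0f-f(0)|\le2x\osc(f)$ and $|\int b_mf|\le2x^m\osc(f)$ for $m\ge1$. Hence $\mathcal M_sf=\sum_ms^m\int b_mf$ satisfies
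\[
|\mathcal M_sf-f(0)|\le10x\osc(f)=\eta\osc(f)/4\qquad(|s|\le2).
\]
Summing the absolutely convergent double series in the other order gives $\mathcal M_1f=f(0)$.

For $|s|<s_0$ define
\[
\mathcal L_sf=\{1-\theta(s)\}\int f\nu+\theta(s)\mathcal M_sf .
\]
By \eqref{eq:generating}, its Taylor coefficients in $s$ are $\E[\Delta_m(U)f(U)]$. Also $\mathcal L_1f=f(0)$. Choose $t\in[0,1]$ with $|\theta(s)-t|\le\eta/2$, and write
\[
\mathcal L_sf=(1-t)\int f\nu+tf(0)+\{\theta(s)-t\}\Big\{f(0)-\int f\nu\Big\}+\theta(s)\{\mathcal M_sf-f(0)\}.
\]
Since $|\theta(s)|\le2$, this gives
\begin{equation}\label{eq:near}
|\mathcal L_sf|\le\max_{[-1,1]}|f|+\eta\osc(f).
\end{equation}

\emph{Step 2: $\mathcal L_s$ has norm one.} Suppose that $|f|<1$ on $\Omega$, and put $a=f(0)$. By the Schwarz--Pick lemma, at each point of $\Omega'$ we have $f=(a+w)/(1+\bar aw)$ with $|w|\le\beta$. Consequently
\[
\osc(f)\le\frac{2(1-|a|)}{1-\beta},\qquad\max_{\Omega'}|f|\le\frac{|a|+\beta}{1+|a|\beta}\le1-\frac{(1-|a|)(1-\beta)}2 .
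\]
Since $\eta=(1-\beta)^2/4$, inequality \eqref{eq:near} gives $|\mathcal L_sf|\le1$. By scaling, $|\mathcal L_sf|\le\sup_\Omega|f|$ for every bounded holomorphic $f$. Cauchy's estimates then give $|\E[\Delta_mf]|\le s_0^{-m}\sup|f|$.

\emph{Step 3: many stages.} Let $f$ be bounded and holomorphic on $\Omega^B$. Apply $\mathcal L_s$ in each variable in turn. By Step 2, each application is a uniformly convergent series. It preserves holomorphy in the other variables and does not increase the supremum. The result is
\[
R(s)=\sum_{m\in\mathbb N_0^B}s^{\sum_km_k}\,\E\Big[f(U_B)\prod_{k\in B}\Delta_{k,m_k}(U_k)\Big].
\]
It satisfies $|R(s)|\le\sup|f|$ on $|s|<s_0$, and $R(1)=f(0)$. The number $\E[W_{B,M}f]$ is the sum of its Taylor coefficients of order at most $M$. By Cauchy's estimates the remaining coefficients sum to at most $\sum_{j>M}s_0^{-j}\sup|f|$ in modulus. This proves the first claim.

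\emph{Step 4: size.} We have $\Delta_0=1$ and $\Delta_m=-\theta_m+\nu^{-1}\sum_{i=1}^m\theta_ib_{m-i}$ for $m\ge1$, so $\E\Delta_m=0$ for $m\ge1$. Put $C_0=(\sum_i|\theta_i|)^2\{1+1/(\kappa r)\}^2$. By \eqref{eq:b} and Minkowski's inequality,
\[
|\Delta_m|\le C_0,\qquad\E\Big(\sum_{m\ge1}x_m\Delta_m\Big)^2\le C_0\sum_{m\ge1}x_m^2 .
\]
Thus the Gram matrix of $\Delta_0,\dots,\Delta_M$ is at most $\operatorname{diag}(1,C_0,\dots,C_0)$ in the positive semidefinite order. Tensor products of positive semidefinite matrices preserve this order. So, with $N=|B|$ and any $t\in(0,1)$, both $\sup|W_{B,M}|$ and $\E W_{B,M}^2$ are at most
\[
\sum_{m:\,\sum_km_k\le M}C_0^{|\{k:\,m_k>0\}|}\le t^{-M}\Big(1+\frac{C_0t}{1-t}\Big)^N .
\]
Take $t=M/(M+N)$ and put $a=M/N$. The logarithm of the bound is $N\{a\log(1+1/a)+\log(1+C_0a)\}$. This is at most $Ng(C_0a)$, because $a\log(1+1/a)$ is increasing.
\end{proof}

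\subsection{Coverage and Efficiency}

We treat the upper endpoint, since the lower one is symmetric. Write $S(u)=Y(u)-\widehat q_U(X)$ and $F(t)=\Prob\{S(0)\le t\}$.

\begin{lemma}\label{lem:bias}
If $D=D(\rho,\kappa)$ is large enough, then $\E\psi(t)\le F(t)$ for all $t$. In an $L$-regular model, also $\E\psi(t)\ge F(t)-C\sigma$.
\end{lemma}

\begin{proof}
Condition on the unit and on the deviations at the ignored stages. Let $h(z)=t-\sigma-S$, viewed as a holomorphic function of the other deviations, and put $x=h(0)$. The ignored stages have total influence below $\sigma$. Therefore
\begin{equation}\label{eq:h}
t-S(0)-2\sigma\le x\le t-S(0),\qquad|h(z)-x|\le2\sum_{k:\,z_k\ne0}\lambda_k .
\end{equation}
The other stages are partitioned into $\{1\}$, $\{2\}$ and the blocks $B_i^\pm$. For each such block $B$, let $\mathcal R_Bf=\E[W_{B,M}f]-f(0)$, acting on the variables in $B$ with the degree $M$ assigned to it. This functional annihilates constants, and Lemma~\ref{lem:block} bounds its norm. By independence of the blocks,
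\begin{equation}\label{eq:expand}
\E[WW_jf]=\sum_{\mathcal B}\Big(\prod_{B\in\mathcal B}\mathcal R_B\Big)f_{\mathcal B}.
\end{equation}
Here $\mathcal B$ runs over all collections of blocks, and $f_{\mathcal B}$ is $f$ with the variables outside these blocks set to zero. We apply \eqref{eq:expand} to $f=\phi_j\circ h$ and sum over $j$.

For $B=B_i^\pm$, put $A_B=\sum_{k\in B}a_k$ and $\epsilon_B=s_0^{-M_B}e^{10A_B}/(s_0-1)$. For $B_i^-$ we have $A_B\le\Lambda_{\min B}/\sigma<2^i$. So in both cases $M_B\ge D\max(A_B,2^i)$. Each $i$ is used at most twice, and hence $\prod_B(1+\epsilon_B)\le1+1/C_1$ when $D$ is large.

First consider the collections that contain neither $\{1\}$ nor $\{2\}$. Their functionals do not depend on $j$, so the sum over $j$ replaces $f$ by $\Phi(h/\sigma)$. The empty collection contributes $\Phi(x/\sigma)$. In the others we may subtract this constant from $f$. By \eqref{eq:Phi} and \eqref{eq:h}, their total modulus is at most
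\[
C_1\ell(x/\sigma)\Big\{\prod_B(1+\epsilon_B)-1\Big\}\le\ell(x/\sigma).
\]

Next consider the collections that contain $\{1\}$ or $\{2\}$. If $D\log s_0\ge10$, then for $k=1,2$,
\[
s_0^{-M_{kj}}e^{10\cdot2^j\lambda_k}/(s_0-1)\le\epsilon:=s_0^{-DJ}/(s_0-1).
\]
By \eqref{eq:phi} and \eqref{eq:h}, these collections contribute at most $12C_1(J+1)\{(1+\epsilon)^2-1\}$ in total. For large $D$ this is at most $2^{-J}=\sigma$ for every $J\ge1$.

The conditional mean of $\psi(t)+\sigma$ is therefore within $\ell(x/\sigma)+\sigma$ of $\Phi(x/\sigma)$. By \eqref{eq:Phi}, the conditional mean of $\psi(t)$ lies between
\[
\ind(x\ge0)-(C_1+1)\ell(x/\sigma)-2\sigma\qquad\text{and}\qquad\ind(x\ge0).
\]
By \eqref{eq:h}, the upper bound is at most $\ind\{S(0)\le t\}$. The lower bound is at least $\ind\{S(0)\le t\}-C\ell(\{t-S(0)\}/\sigma)-2\sigma$. Take expectations. Under regularity, $\E\ell(\{t-S(0)\}/\sigma)\le\pi L\sigma$.
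\end{proof}

\begin{lemma}\label{lem:size}
If $c_1=c_1(\rho,\kappa)$ is small enough, then $|\psi(t)|+1\le e^{\I(c_1\sigma)}/2$. In an $L$-regular model, also $\E(|\psi(t)|+1)^2\le C\sigma e^{\I(c_1\sigma)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the blocks.} Let $\log\Gamma=\sum_B|B|g(C_0M_B/|B|)$, summed over the nonempty $B_i^\pm$. By Lemma~\ref{lem:block}, $\sup|W|$ and $\E[W^2\mid X]$ are at most $\Gamma$. We claim that
\begin{equation}\label{eq:Gamma}
\log\Gamma\le\sum_{k\ge3:\ \Lambda_k\ge\sigma/2}g(Ca_k).
\end{equation}
For $B=B_i^+$ we have $M_B/|B|\le2Da_k$ for each $k\in B$. So this block contributes at most $\sum_{k\in B}g(Ca_k)$.

For $B=B_i^-$, let $k^*=\max B$ and $G_i=\{k\ge k^*:\Lambda_k\ge2^{i-2}\sigma\}$. Then $|B|\le2^i/a_{k^*}$. Also $\sum_{k\in G_i}a_k\ge2^{i-2}$, because $\Lambda_{k^*}\ge2^{i-1}\sigma$. Since $g(a)/a$ is decreasing,
\[
|B|\,g\Big(\frac{C_0D2^i}{|B|}\Big)\le\frac{2^i}{a_{k^*}}g(C_0Da_{k^*})\le C_0D2^i\frac{g(a_{k^*})}{a_{k^*}}\le4C_0D\sum_{k\in G_i}g(a_k).
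\]
Every $k\in G_i$ has $a_k<1$ and $2^{i-2}\le\Lambda_k/\sigma<2^i$. So it lies in at most two sets $G_i$ and in no block $B^+_{i'}$. Now \eqref{eq:g3} gives \eqref{eq:Gamma}.

\emph{Step 2: the scales.} Put $w_j=(2^j\lambda_1+J)(2^j\lambda_2+J)\ge1$. By Lemma~\ref{lem:block} and \eqref{eq:g1}, $\sup|W_j|$ and $\E[W_j^2\mid X]$ are at most $Cw_j$. Under regularity, $S$ has a density bounded by $L$ given $(X,U)$. So \eqref{eq:phi} gives $\E[\phi_j(t-\sigma-S)^2\mid X,U]\le C2^{-j}$. Define
\[
\Xi=\max\Big\{\sum_{j=0}^Jw_j,\ \ \frac1\sigma\Big(\sum_{j=0}^J\sqrt{2^{-j}w_j}\Big)^2\Big\}.
\]
Then $|\psi(t)|+1\le C_2\Gamma\Xi$ in every model, with $C_2=C_2(\rho,\kappa)$. In a regular model, Minkowski's inequality gives $\E(|\psi(t)|+1)^2\le C\sigma\Gamma\Xi$. It remains to show that $\log(2C_2\Gamma\Xi)\le\I(c_1\sigma)$.

\emph{Step 3: the case $\lambda_2\ge\sigma^{1/3}$.} Here $J/\lambda_2\le C2^{J/2}$, so $w_j\le C\lambda_1\lambda_2(2^j+2^{J/2})^2$. Summing gives $\Xi\le Ca_1a_2$. We have $\Lambda_2\ge\sigma$ and $g(a)\ge\log a$. With \eqref{eq:Gamma}, this yields
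\[
\log(2C_2\Gamma\Xi)\le\sum_{k:\,\Lambda_k\ge\sigma/2}g(Ca_k)\le\I(\sigma/C).
\]

\emph{Step 4: the case $\lambda_2<\sigma^{1/3}$.} We always have $w_j\le4\sigma^{-2}$, so $\Xi\le C\sigma^{-3}$ and $\log(2C_2\Xi)\le C\sigma^{-1/3}$. By \eqref{eq:Gamma}, $\log\Gamma\le\I(c\sigma)$ for some $c\le\kappa/2$. For every $v\le c\sigma$, inequality \eqref{eq:g2} and $\Lambda_2\ge\kappa$ give
\[
\I(v/2)-\I(v)\ge\frac13\sum_{k\ge2:\,\Lambda_k\ge v}\min(\lambda_k/v,1)\ge\frac{\sigma^{-1/3}}3\sum_{k\ge2:\,\Lambda_k\ge v}\lambda_k\ge\frac{\kappa\sigma^{-1/3}}6 .
\]
A bounded number of halvings of $c\sigma$ therefore absorbs $\log(2C_2\Xi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:coverage} (Finite-sample coverage)}]
Suppose that the algorithm passes Step 1. Then $e^{\I(c_1\sigma)}\le n\sigma$, and Lemmas~\ref{lem:bias} and \ref{lem:size} verify the conditions of Lemma~\ref{lem:bet}. So each endpoint fails with probability at most $\alpha/2$. The conditional statement follows by taking $x=\sigma\log(2/\delta)$ for each endpoint.
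\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper} (Efficiency)}]
Since $\err\le1$, we may assume that $\sigma_n$ is below a small constant. Every $2^{-J}\le1/2$ with $c_12^{-J}>\sigma_n$ satisfies the inequality in Step 1. So the chosen $\sigma$ is at most $2\sigma_n/c_1$, and we may assume that $\sigma<\min\{\alpha/2,1/(L+2)\}$.

Choose $t^*\in[-L,L]$ with $\|\widehat q_U+t^*-q_U\|_2\le\varepsilon$. By regularity, for $0\le x\le1/L$,
\begin{equation}\label{eq:slope}
F(t^*+x)\ge\tau+x/L-L\varepsilon,\qquad F(t^*-x)\le\tau-x/L+L\varepsilon .
\end{equation}
Lemma~\ref{lem:bet} and \eqref{eq:slope} give $\Prob(\widehat t_U\le t^*-x)\le\exp\{L\varepsilon/\sigma-x/(L\sigma)\}$.

For the other tail, let $v\in\mathcal G$ and $\xi=\{\psi(v)-\tau-\sigma\}/(n\sigma)$. Lemma~\ref{lem:size} gives $|\xi|\le1/2$ and $n\E\xi^2\le C$. Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$, Lemma~\ref{lem:bias} yields
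\[
\Prob\{\Pi(v)<1\}\le\E[\Pi(v)^{-1}]\le C\exp[-\{F(v)-\tau\}/\sigma].
\]
If $\widehat t_U>t^*+x+\sigma$, then $\Pi(v)<1$ at some grid point $v\ge t^*+x$. By \eqref{eq:slope}, the points up to $t^*+1/L$ contribute a geometric series. There are at most $3\sigma^{-2}$ other points. Hence, for $0\le x\le1/L$,
\[
\Prob(\widehat t_U>t^*+x+\sigma)\le Ce^{L\varepsilon/\sigma}\big\{e^{-x/(L\sigma)}+\sigma^{-2}e^{-1/(L^2\sigma)}\big\}\le Ce^{L\varepsilon/\sigma-x/(2L\sigma)} .
\]
Integrating the two tails gives $\E\min(1/L,|\widehat t_U-t^*|)^2\le C(\sigma+\varepsilon)^2$. The same holds with $1$ in place of $1/L$, and for the lower endpoint. Finally, $|\widehat C(X)\triangle\Cor(X)|$ is at most the sum of the two endpoint errors.
\end{proof}

\subsection{The Lower Bound}

We need a random phase that vanishes at $u=0$ and whose cosine averages almost to zero at typical $u$.

\begin{lemma}\label{lem:phase}
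Fix $X$ and $\sigma\in(0,1]$. There is a random real polynomial $\zeta$, equal in law to $-\zeta$, such that $\zeta(0)=0$ and $|\partial\zeta/\partial z_k|\le C_3\lambda_k/\sigma$ on $\Omega^K$, where $C_3=C_3(\kappa)\ge1$, and such that $\varphi(u)=\E\cos\zeta(u)$ satisfies
\[
\E\varphi(U)^2\le e^{-\I(\sigma)} .
\]
\end{lemma}

\begin{proof}
Put $a_k=\lambda_k/\sigma$, and let $a_0\le1/8$ be a small constant. Call stage $k$ heavy if $a_k\ge a_0$, and light otherwise.

For a heavy stage, let $V_k$ be uniform on $[-D'a_k,D'a_k]$. Then $\E e^{\mathrm iV_ku}=\sinc(D'a_ku)$. If $D'=D'(\kappa,a_0)$ is large, \eqref{eq:g1} gives
\begin{equation}\label{eq:heavy}
\E\sinc^2(D'a_kU_k)\le\frac{\pi}{\kappa D'a_k}\le\frac1{e(1+a_k)}\le e^{-g(a_k)} .
\end{equation}

Divide the light stages, in order, into consecutive groups $G_1,\dots,G_m$ with $A_i=\sum_{k\in G_i}a_k\in[1/8,1/4]$, followed by a remainder whose total is below $1/8$. A light stage with $\Lambda_k\ge\sigma$ lies in one of $G_1,\dots,G_{m-1}$. For $2\le i\le m$, put
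\[
Q_i(u)=\sum_{k\in G_i}\frac{a_k}{A_i}\,\frac{u_k^2}{\E U_k^2},\qquad a_i^*=\max_{k\in G_i}a_k .
\]
We have $\E Q_i(U)=1$. Since $\E U_k^2\ge\kappa^2/12$, also $\operatorname{Var}Q_i(U)\le96a_i^*/\kappa^2$. For small $a_0=a_0(\kappa)$, it follows that
\begin{equation}\label{eq:light}
\E\cos^2\Big\{\frac\pi2Q_i(U)\Big\}\le\frac{\pi^2}4\operatorname{Var}Q_i(U)\le\sqrt{a_i^*}\le\exp\Big\{-\sum_{k\in G_{i-1}}g(a_k)\Big\}.
\end{equation}
The last step uses $a_k\ge a_i^*$ on $G_{i-1}$. By \eqref{eq:g1}, this gives $\sum_{k\in G_{i-1}}g(a_k)\le\frac14\log(2e/a_i^*)\le\frac12\log(1/a_i^*)$.

Take the $V_k$ independent, take independent uniform signs $\epsilon_i$, and set
\[
\zeta(u)=\sum_{k\text{ heavy}}V_ku_k+\frac\pi2\sum_{i=2}^m\epsilon_iQ_i(u).
\]
Its partial derivatives are at most $Ca_k$ on $\Omega^K$. Moreover,
\[
\varphi(u)=\prod_{k\text{ heavy}}\sinc(D'a_ku_k)\prod_{i=2}^m\cos\{\pi Q_i(u)/2\}.
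\]
At $u=U$ these factors are independent. Multiplying \eqref{eq:heavy} and \eqref{eq:light} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower} (Optimality)}]
Let $P_0$ be the given model. Put $\sigma=\sigma_n/2$, so that $e^{-\I(\sigma)}<1/(n\sigma)$, and put $M=\lceil8C_3/\sigma\rceil$.

\emph{Step 1: a representation of $P_0$.} Put $r_0=(1-\alpha)/L$ and $p=r_0/L$. The density bound gives $q_U-q_L\ge r_0$. Let $(R,\Theta)$ be the polar coordinates of a uniform point in the disc of radius $r_0$. The density of $R\sin\Theta$ is at most $1/r_0$. By regularity we can therefore generate $Y(0)$ given $X$ as follows. With probability $p$ the unit is \emph{marked}, and $Y(0)=q_U(X)+R\sin\Theta$. Otherwise $Y(0)$ is drawn from a residual law.

\emph{Step 2: the alternative.} The model $P_1$ changes only the responses of marked units. Draw $\omega$ uniformly from the $M$ odd integers in $[M,3M)$. Given $\omega$, draw $\Theta$ with density $\{1+\sin(\omega\vartheta)\}/(2\pi)$. Given $X$, draw $\zeta$ independently as in Lemma~\ref{lem:phase}. Set
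\[
Y(u)=\mu(X,u)+q_U(X)+R\sin\{\Theta+\zeta(u)/\omega\}.
\]
On $\Omega^K$ we have $|\partial_k\zeta|/\omega\le\lambda_k/8$, and hence $|\zeta|/\omega\le1/4$. So $|\partial_kY|\le\lambda_k/2+e^{1/4}\lambda_k/8\le\lambda_k$, and $P_1$ satisfies Assumption~\ref{as:response}. Under $P_1$ the density of $Y(0)$ given $X$ is at most $2L$.

Let $\Cor$ be the oracle interval of $P_0$. A marked unit falls outside it exactly when $\sin\Theta>0$. Given $\omega$, this has probability $1/2+1/(\pi\omega)$ under $P_1$. Therefore
\begin{equation}\label{eq:deficit}
P_1\{Y(0)\in\Cor(X)\}\le1-\alpha-p/(3\pi M).
\end{equation}

\emph{Step 3: the two logs are close.} Reveal to the observer the potential states, the mark, and for marked units also $R$ and the angle $\Theta+\zeta(U)/\omega$ modulo $2\pi$. Under $P_0$ we take this angle to be $\Theta$. The two models then differ only in the conditional law of the angle, which is uniform under $P_0$. Under $P_1$, by the symmetry of $\zeta$, its density is
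\[
\frac1{2\pi}\Big\{1+\frac{\varphi(U)}M\sum_\omega\sin(\omega\vartheta)\Big\}.
\]
The sines are orthogonal. So the $\chi^2$-divergence for one trajectory is at most
\[
p\,\E\varphi(U)^2/(2M)\le\sigma e^{-\I(\sigma)}\le1/n .
\]
The likelihood ratio of the $n$ trajectories thus has second moment at most $e$ under $P_0$.

\emph{Step 4: conclusion.} Use validity under $P_1$, then \eqref{eq:deficit} and the density bound, and then the Cauchy--Schwarz inequality:
\[
\frac p{3\pi M}\le2L\,\E_1\min\{1,|\widehat C(X)\triangle\Cor(X)|\}\le2L\sqrt e\,\err(\widehat C).
\]
The last error is computed under $P_0$. Since $M\le C/\sigma_n$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
The function $\Psi(\sigma)=\I(\sigma)+\log(1/\sigma)$ is decreasing, and $\sigma_n$ is its generalized inverse at $\log n$.

\emph{Equal profile.} For $\sigma\le1/K$ all stages enter \eqref{eq:entropy}, and \eqref{eq:g1} gives
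\[
(e/K)^K\sigma^{-K-1}\le e^{\Psi(\sigma)}\le(2e/K)^K\sigma^{-K-1}.
\]
For $1/K\le\sigma\le1/2$ at least half of the stages enter, and \eqref{eq:g1} gives $\Psi(\sigma)\asymp\sigma^{-1}\log(eK\sigma)$. This proves the sample size claim. Inverting the two estimates gives the second row for $\log n\ge CK$, and the first row for $C\log K\le\log n\le cK$. Monotonicity gives $\sigma_n\asymp1/K$ when $\log n\asymp K$, and $\sigma_n\asymp1$ when $\log n\asymp\log K$. These cases complete both rows.

\emph{Geometric profile.} Put $x=\log(1/\sigma)$ and $d=\log(1/\gamma)$. The sorted influences satisfy $\lambda_k\asymp\gamma^k$. A stage with $\lambda_k\ge\sigma$ contributes $x-kd+O(1)$ to $\I(\sigma)$, and the others contribute $O(1)$ in total. Thus $\Psi(\sigma)\le x^2/(2d)+O(1+x)$, with a matching lower bound when $K\ge x/d-O(1)$. That condition holds for $x=\sqrt{2d\log n}+O(1)$ when $K\ge\log n$. Hence $\log(1/\sigma_n)=\sqrt{2d\log n}+O(1)$.

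\emph{Polynomial profile.} The sorted influences satisfy $ck^{-b}\le\lambda_k\le k^{-b}$. So $\I(\sigma)\le\sigma^{-1/b}\int_0^\infty g(x^{-b})\,dx$, and the integral is finite. This gives $\sigma_n\le C(\log n)^{-b}$. At $\sigma=\lambda_{\lceil\log n\rceil}$ we have $\I(\sigma)\ge g(1)\log n>\log n$, which gives the reverse bound.
\end{proof}

\section{PROOFS FOR HISTORY-DEPENDENT BEHAVIOR POLICIES}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fading}}]
Break ties in Step 2 of Algorithm~\ref{alg} in favor of later stages. The stages that are not ignored are then the last $N=\max\{2,N(\sigma)\}$ in time. Build their weights from the uniform density $1/2$, and multiply $W$ by
\[
w=\prod_{k>K-N}\frac1{2\nu_k(U_k\mid H_k)}\le\kappa^{-N}.
\]
Under the law reweighted by $w$, these $N$ deviations are independent and uniform, given the unit and the ignored deviations. So the proof of Lemma~\ref{lem:bias} is unchanged.

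In Lemma~\ref{lem:size}, the supremum grows by a factor of at most $\kappa^{-N}$. Since $w^2\le\kappa^{-N}w$, the second moment can be bounded under the reweighted law at the cost of the same factor. Let $S'$ be the score with the ignored deviations set to zero. Then $|S-S'|\le\sigma$, so \eqref{eq:phi} gives $|\phi_j(t-\sigma-S)|\le C\ell(2^j(t-S'))$ for $1\le j\le J$. Under the reweighted law, $S'$ has a density bounded by $L$ given $X$ and the last $N$ deviations. Step 2 of that lemma therefore applies.

Since $c_1\le\kappa\le\Lambda_2$, we have $N\le N(c_1\sigma)$. Thus Lemma~\ref{lem:size} holds with the modified entropy, and the proofs of Theorems~\ref{thm:coverage} and \ref{thm:upper} carry over.

For the geometric profile, $N(\sigma)=O(\log(e/\sigma))$, which is absorbed by the error term in the proof of Corollary~\ref{cor:rates}. For the equal profile, the modification at most divides $n$ by $\kappa^{-K}$. This changes $K^{-1}n^{-1/(K+1)}$ by a constant factor, and the range of the second row becomes $n\ge(e/\kappa)^K$.
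\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:feedback}}]
Stages are in time order here. Given the history, $E_k=X_kU_k$ has density $(1+x/2)/2$ on $[-1,1]$. So its mean is $1/6$, and $\Prob(E_k\ge3/4)\ge1/8$.

\emph{Step 1: two models.} Let $A$ be standard normal. Under $P_0$, the states are independent uniform signs, and
\[
Y(u)=A+K^{-1}\sum_kV_k'u_k,
\]
where the $V_k'$ are uniform on $[-1,1]$ and all these variables are independent. This model is $L$-regular for some $L=L(\alpha)$. Under $P_1$,
\[
Y(u)=A+\delta+K^{-1}\sum_kV_ku_k,
\]
where the $V_k$ are independent and uniform on $[-1,1]$, and $\delta>0$ is a small absolute constant.

The states under $P_1$ come from a hidden recursion with auxiliary variables $V_k'$. It starts at $G_0=\delta K$ and follows $G_k=G_{k-1}+(V_k-V_k')U_k$. Let $\mathcal F_k$ be generated by $A$ and $(X_j,U_j,V_j,V_j')_{j\le k}$. If $G_{k-1}=0$, let $X_k$ be a fresh uniform sign and put $V_k'=V_k$. Otherwise put $X_k=-\sgn(G_{k-1}V_k)$. Given $\mathcal F_{k-1}$, this is a uniform sign independent of $|V_k|$, and
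\[
V_kU_k=-\sgn(G_{k-1})\,|V_k|\,E_k .
\]
After the action is taken, draw $V_k'$ from $V_k$ and fresh randomness. We do so in such a way that, given $(\mathcal F_{k-1},X_k,U_k)$, it is uniform on $[-1,1]$ and $V_k'U_k$ is maximally coupled with $G_{k-1}+V_kU_k$. Each state is a function of the earlier actions and the unit's own randomness, so $P_1$ is a model.

In both cases, the law of $(X_k,U_k,V_k')$ given $\mathcal F_{k-1}$ is its law under $P_0$. Hence the states, the actions and $A+K^{-1}\sum_kV_k'U_k$ form a trajectory with law $P_0$. The actual return exceeds this last quantity by $G_K/K$. So the total variation distance between the two trajectory laws is at most $\Prob(G_K\ne0)$.

\emph{Step 2: the gap closes.} Suppose first that $0<|G_{k-1}|\le1$. On the event $E_k\ge3/4$, the two coupled variables have densities at least $1/2$ on a common interval of length $\min(E_k,2E_k-|G_{k-1}|)\ge1/2$. So $G_k=0$ with conditional probability at least $1/32$.

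Suppose next that $|G_{k-1}|>1$. Then $\xi_k=\sgn(G_{k-1})(G_k-G_{k-1})$ has conditional mean $-1/12$, and $|\xi_k|\le2$.

Put $a=1/200$. Define $f(0)=0$, $f(x)=e^{-a}$ for $0<|x|\le1$, and $f(x)=e^{a|x|}$ for $|x|>1$. In the first case,
\[
\E[f(G_k)\mid\mathcal F_{k-1}]\le\tfrac{31}{32}e^{4a}f(G_{k-1}).
\]
In the second case $|G_{k-1}|+\xi_k>-1$, so $f(G_k)\le f(G_{k-1})e^{a\xi_k}$. Hoeffding's lemma gives
\[
\E[f(G_k)\mid\mathcal F_{k-1}]\le e^{-a/12+2a^2}f(G_{k-1}).
\]
Both factors are below one, and $f(G_0)\le e^{a\delta K}$. For small $\delta$ we obtain $\Prob(G_K\ne0)\le e^a\,\E f(G_K)\le2e^{-cK}$.

\emph{Step 3: conclusion.} The oracle interval of $P_0$ is symmetric about zero. It therefore covers $A+\delta$ with probability $1-\alpha-c_\alpha$ for some $c_\alpha>0$. In both models $X$ is a uniform sign independent of $A$, and the normal density is below one. So validity under $P_1$ gives
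\[
c_\alpha\le\E_1\min\{1,|\widehat C(X)\triangle\Cor(X)|\}\le\err(\widehat C)+2ne^{-cK},
\]
where the error is computed under $P_0$.
\end{proof}

\end{document}
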